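# Recovering the Promised Rate of UCT: Monte Carlo Tree Search via Growing Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

UCT was introduced with the claim that its value estimate has bias $O(\ln n/n)$ after $n$ simulations. The proof was later found to be flawed. The established repair replaces the logarithmic exploration bonus by a polynomial one and gives $O(n^{-1/2})$, and it was left open whether a variant of UCT can converge faster. We answer this question with *Growing-Window UCT* (*GW-UCT*), which adds one step to UCT: at geometrically spaced visits, each node erases the subtrees of its rarely visited actions. With the original bonus and any exploration constant, GW-UCT has bias $O(\ln^2 n/n)$ and a superpolynomially small failure probability, and we determine the exact leading constant of its regret. With a logarithmic bonus tuned to the depth, it attains the optimal bias $O(\ln n/n)$, with a constant that is singly exponential in the depth. The results hold without knowledge of $n$, for stochastic transitions, for two-player games, and when optimal actions are not unique.

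## 1 Introduction

Monte Carlo tree search (MCTS) is a standard tool for planning and game playing [19]. Its best-known form, UCT [12], runs an upper-confidence bandit rule at every node and scores each action by the average return of the simulations that took it. Kocsis and Szepesvári stated that the root estimate has bias $O(\ln n/n)$ and that the probability of choosing a wrong action decays polynomially.

Shah, Xie and Xu [18] showed that the proof of this statement is incorrect. It needs the returns of each subtree to concentrate exponentially, whereas the regret of such bandit rules has only polynomial tails [2, 17]. They changed the bonus to a polynomial one (see also [3]) and proved the rate $O(n^{-1/2})$. Later analyses of power-mean backups, search graphs and partially observed problems build on polynomial concentration in the same way [8, 13, 20].

These results leave a polynomial gap to the original claim. Chang [5] observed that plain UCB1 over the set of all policies is asymptotically faster than the corrected UCT. He posed the problem of finding a faster variant of MCTS that still uses a non-stationary bandit at each node, and noted that $\Theta(\ln n/n)$ is the best possible rate. We therefore ask:

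> *Can a tree search with averaged returns and a logarithmic bonus achieve the guarantees originally claimed for UCT?*

It can, provided that it forgets. Our starting point is the Growing-Window estimator of Zuo and He [22]. To learn unknown safety thresholds in constrained MDPs, they use a window proportional to the elapsed time and take the most visited state-action pair as the representative. We apply both ideas at every node of a search tree. Our **contributions** are as follows:

- **A repair that keeps the UCT index.** GW-UCT has the selection rule and the backups of UCT. For every exploration constant, its regret is $O(\ln^2 n)$ and its failure probability is $n^{-\omega(1)}$ (Theorem 1). The leading constant involves only the first deviations from optimal play (Theorem 2).
- **The optimal rate.** With a tuned logarithmic bonus, GW-UCT has bias $O(\ln n/n)$ and a polynomially small failure probability, with finite-time bounds (Theorem 3). This settles the problem posed in [5].
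- **Optimality without tuning.** Without knowing the reward range or the size of the tree, GW-UCT attains any prescribed regret $g(n)$ with $g(n)/\ln n\to\infty$. No algorithm that is ignorant of the range can do better (Section 4.3).

**Related Works.** The rate $O(\ln n/n)$ is known for methods of other types, such as depth-first adaptive sampling [6], where $n$ counts samples per state, and UCB1 over policies [5]. Regret asymptotics for UCT in deterministic trees appear in [21]. Coquelin and Munos [7] analysed averaged returns at a fixed confidence level, with constants that grow exponentially towards the root. Our tuned bonus borrows this scaling, and like those of [1, 7] it depends only on the action's own count. A fixed-confidence planner can be made anytime by restarting the whole search with ever smaller failure probabilities. GW-UCT needs no global restart, and Theorems 1 and 2 need no depth scaling.

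Forgetting is classical in switching bandits [10]. Feldman and Domshlak [9] keep a recent fraction of the samples in BRUE, a planner that explores uniformly and targets simple regret. Restarts as a remedy for heavy tails go back at least to [15], and comparison against the most sampled arm is used in [4]. We know of no earlier polylogarithmic regret bound in stochastic trees for the UCT index with averaged returns.

## 2 Preliminaries

**Search tree.** We consider a finite tree with root $s_1$, decision nodes at depths $1,\dots,H$ and terminal nodes at depth $H+1$. Each decision node is a *max* node or a *min* node and has at most $A$ actions, where $A\ge2$. Taking action $a$ at $s$ produces a reward $r\in[0,R/H]$ and one of at most $S$ successors $s'$. The pair $(r,s')$ is drawn afresh from an unknown distribution that depends on $(s,a)$. Unrolling a finite-horizon MDP gives such a tree with max nodes only.

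**Value functions and gaps.** Terminal nodes have $V=0$. Set $Q(s,a)=\mathbb E[r+V(s')]$, and let $V(s)$ be the maximum or minimum of $Q(s,\cdot)$, according to the type of $s$. The gap is $\Delta(s,a)=|V(s)-Q(s,a)|$, and an action is *optimal* if its gap is zero. We assume that some gap is positive and write $\Delta$ for the smallest positive gap. Along any trajectory,

$$\sum_{i\ge h}r_i=Q(s_h,a_h)+\sum_{i\ge h}\big[r_i+V(s_{i+1})-Q(s_i,a_i)\big]+\sum_{i>h}\big[Q(s_i,a_i)-V(s_i)\big].\tag{1}$$

**Search process.** A planner runs simulations from the root without knowing when it will be stopped. After $n$ simulations it reports the average $\bar X_n$ of all $n$ returns and a root action $\hat a_n$. Its regret and failure probability are

$$\mathcal R_n=\sum_{t=1}^n\sum_{h=1}^H\Delta(s_h^t,a_h^t),\qquad \mathcal P_n=\mathbb P\big[\hat a_m\text{ is suboptimal for some }m\ge n\big].$$

The middle sum in (1) has mean zero, so the bias satisfies

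$$\big|\mathbb E\bar X_n-V(s_1)\big|\le \mathbb E\mathcal R_n/n,\tag{2}$$

with equality in MDPs.

**Other notations.** We write $\ell(x)=1+\ln x$, $\psi(x)=\sqrt{x\ell(x)}$ and $L=HR$. The gaps in one simulation sum to at most $L$.

## 3 Forgetting in the Search Tree: A Stochastic Threshold Perspective

An unlucky start deep in the tree can make an optimal action look poor. A logarithmic bonus then sends very few simulations to its subtree, so the error is slow to be corrected. Erasing the subtree replaces this one slow recovery by many independent attempts. The difficulty is to do so without erasing what has been learnt correctly.

### 3.1 Growing Windows and Thresholds

Fix $\gamma\in(0,1]$ and define checkpoints by

$$t_0=0,\qquad t_1=1,\qquad t_{k+1}=t_k+\lceil\gamma t_k\rceil\quad(k\ge1).$$

Thus $t_k\ge k$, and $(1+\gamma)t_k\le t_{k+1}\le2t_k$ for $k\ge1$. *Window $k$* of a node consists of its visits numbered $t_k+1,\dots,t_{k+1}$.

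At each checkpoint, the most visited action sets a random threshold, namely the square root of its count. Actions that reach the threshold keep their data. The others are estimated from the next window alone. This differs from [22], where one sliding window is applied to every pair.

### 3.2 Exploration Bonuses

Let $b_h(N,j)$ be the bonus of an action with count $j$ at a node of depth $h$ that has had $N$ visits. We consider two alternatives.

**Assumption 1 (Untuned bonus).** There are constants $0<\beta_1\le\beta_2$ and a nondecreasing unbounded function $f$ with $1\le f\le\ell$ such that, for all $N\ge2$ and $1\le j\le N$,

$$\beta_1\sqrt{\frac{\max\{f(N),\ell(j)\}}{j}}\le b_h(N,j)\le\beta_2\sqrt{\frac{\max\{f(N),\ell(j)\}}{j}}.\tag{3}$$

For every $\beta>0$, the UCT bonus $\beta\sqrt{\ln N/j}$ satisfies (3) with $f=\ell$, $\beta_1=\beta/2$ and $\beta_2=\beta$.

**Assumption 2 (Tuned bonus).** Rewards lie in $[0,1]$, so that $R=H$. For a chosen $p\ge1$, the bonus is $b_h(N,j)=2c_h\sqrt{\ell(j)/j}$, where

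$$\tau_0=(128A/\gamma)^4,\qquad q_h=64^h\big(p+\log_2(2S)\big),\qquad c_h=2H^2\sqrt{q_H}\,(3S\tau_0^2)^{H-h}.$$

### 3.3 The GW-UCT Algorithm

All statistics start at zero. Each simulation is one call of Search$(s_1)$, and $\hat a_n$ is a root action with the largest current count. Ties are broken in a fixed order.

> **Algorithm 1: GW-UCT, procedure Search$(s)$ at depth $h$**
>
> 1. If $s$ is terminal, return $0$.
> 2. Choose $a$ maximising the index $\hat Q(s,a)+b_h(N(s),N(s,a))$ at a max node, or minimising $\hat Q(s,a)-b_h(N(s),N(s,a))$ at a min node. The bonus is infinite when $N(s,a)=0$.
> 3. Sample $(r,s')$ and set $X=r+\text{Search}(s')$.
> 4. Increment $N(s)$ and $N(s,a)$, and include $X$ in the average $\hat Q(s,a)$.
> 5. If $N(s)$ is a checkpoint, let $J=\max_{a'}N(s,a')$. For every $a'$ with $N(s,a')<\sqrt J$, reset $N(s,a')$, $\hat Q(s,a')$ and all statistics below $(s,a')$.
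> 6. Return $X$.

**Key differences from UCT.** Only Line 5 is new. It does not reset $N(s)$, but it does reset the visit counters of the erased descendants, whose windows then start again.

## 4 Theoretical Analysis

### 4.1 Regret and Failure Probability with an Untuned Bonus

**Theorem 1 (Bounds with an untuned bonus).** *Under Assumption 1, on every tree and for every $p\ge1$, GW-UCT satisfies*

$$\mathbb E\mathcal R_n=O\big(f(n)\ln n\big),\qquad \big|\mathbb E\bar X_n-V(s_1)\big|=O\Big(\frac{f(n)\ln n}{n}\Big),\qquad \mathcal P_n=O(n^{-p}).$$

*The constants depend on the tree, the bonus and $\gamma$, and the last one also depends on $p$.*

For the original bonus we can say more. Let $\partial$ be the set of suboptimal pairs $(s,a)$ such that $s$ can be reached with positive probability by optimal actions alone.

**Theorem 2 (Exact regret with the UCT bonus).** *If $b_h(N,j)=\beta\sqrt{\ln N/j}$ with $\beta>0$, then almost surely and in $L^1$,*

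$$\frac{\mathcal R_n}{\ln^2n}\longrightarrow\frac{\beta^2}{2\ln(1+\gamma)}\sum_{(s,a)\in\partial}\frac1{\Delta(s,a)}.$$

**Remark 1.** The closest result is the bias $O(n^{-1/2})$ of [18], which requires a polynomial bonus with suitable constants at each depth. Theorem 1 gives $O(\ln^2n/n)$ for any $\beta>0$.

**Remark 2.** With deterministic transitions and unique optimal actions, the sum in Theorem 2 has at most $(A-1)H$ terms, although the tree may have $A^H$ leaves.

**Proof sketch.** The full proofs are in Appendices B–E. We argue by induction from the leaves, and call the period between two erasures of an action a *life*.

**Step 1.** A life of an optimal action that starts late is, with probability close to one, always within half a bonus of its true value. Lives are independent and there are $\Omega(\ln n)$ windows before time $n$. The waiting time for an accurate life therefore has a polynomial tail of arbitrarily high order.

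**Step 2.** In each late window, the index of the most selected action comes down to at most $V(s)+O(\sqrt{\ln t_k/t_k})$. An accurate life stays above that level until its count exceeds the threshold, so it is never erased. Each optimal action thus has only $O(1)$ lives in expectation, which prevents a logarithmic factor from being lost at every depth.

**Step 3.** Once an optimal action is established, a suboptimal action costs $O(f(n))$ per window in expectation. Summing over windows closes the induction.

### 4.2 Regret and Failure Probability with a Tuned Bonus

**Theorem 3 (Optimal rate).** *Under Assumption 2, there is a constant $C\le p^2(SA/\gamma)^{O(H)}$, depending only on $(S,A,H,\gamma,p)$, such that for all $n\ge1$,*

$$\mathbb E\mathcal R_n\le C\min\left\{\frac{\ell(H/\Delta)}{\Delta}\,\ell(n),\ \sqrt{n\ell(n)}\right\}.$$

*In particular, the bias is $O(\ln n/n)$. Moreover, $\mathcal P_n\le n^{-p}$ whenever $n/\ell(n)\ge C/\Delta^2$.*

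**Remark 3.** For fixed $\gamma$ and $p$, the constant is polynomial in $(SA)^H$. By comparison, UCT can need a tower of exponentials in the depth, and its polynomial variant with a depth-independent constant can need a double exponential [7, 16].

**Proof sketch.** The three steps are the same. The bonus no longer grows with time, so Step 1 needs a concentration bound that does not depend on the gaps. We show that the constant in this bound grows by a factor of at most $3S\tau_0^2$ per level.

### 4.3 Adaptivity-Rate Trade-Off

The order in Theorem 3 is optimal already for $H=1$. An algorithm with regret $n^{o(1)}$ on all two-armed Bernoulli bandits has regret $\Omega(\ln n)$ whenever the two means are distinct and lie in $(0,1)$ [14].

The factor $f$ in Theorem 1 is the price of not knowing the reward range. The following fact is known [11], and Appendix F gives a short proof.

**Proposition 1.** *If a planner has $\mathbb E\mathcal R_n=o(\sqrt n)$ on every depth-one tree with bounded rewards, then $\mathbb E\mathcal R_n/\ln n\to\infty$ on one such tree.*

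Conversely, suppose that $g(n)/\ln n\to\infty$. Theorem 1 with

$$f(n)=\min\Big\{\ell(n),\ \max\big\{1,\ \inf_{m\ge n}g(m)/\ell(m)\big\}\Big\}$$

gives regret $O(g(n))$ on every tree.

**Practical implications.** Line 5 can be added to an existing implementation without changing its index. However, the lower-order terms in Theorems 1 and 2 may be very large, and the constants in Assumption 2 are not optimised.

## 5 Conclusion

Growing windows, with a threshold set by the most visited action, allow a UCT-type search with a logarithmic bonus to attain the bias $O(\ln n/n)$ and a polynomially small failure probability. With the original index, the loss is one logarithmic factor. The theorems concern UCT with the erasure step, on trees. They do not cover implementations that share statistics between transpositions.

## A Summary of Notation

| Description | Notation |
|---|---|
| Cumulative gaps of a node stream and of an action stream | $D_n^s$, $D_j$ |
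| Martingale part and total error of an action stream | $Z_j$, $Y_j$ |
| Life of action $a$ that starts in window $k$ | $(a,k)$ |
| Its settling time, and the event that it is used | $T_{a,k}$, $U_{a,k}$ |
| Deterministic burn-in and the first window after it | $\tau$, $k_0$ |
| Window from which settling times are short | $\kappa$ |
| Window from which all windows are safe | $\sigma$ |

## B Streams and Their Concentration

The *node stream* of $s$ is the infinite sequence of calls Search$(s)$, started from empty statistics and never erased from above. Let $D_n^s$ be the sum of the gaps incurred at or below $s$ in its first $n$ calls. Then $\mathcal R_n=D_n^{s_1}$, and $D_n^s=0$ for terminal $s$.

The *action stream* of $(s,a)$ repeats Line 3 with the action $a$, again from empty statistics. Let $G_j$ be the sum of its first $j$ returns, and let $D_j$ be the sum of the corresponding gaps strictly below $s$. This stream can be built from independent node streams of the successors, each advanced when it is reached. Hence

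$$D_j\le\sum_{s'}D_j^{s'}.\tag{4}$$

By (1), there is a martingale $Z_j$ with $Z_0=0$ and increments bounded by $L$ such that

$$|G_j-jQ(s,a)|\le Y_j:=|Z_j|+D_j.\tag{5}$$

We call an action stream *$(c,q)$-concentrated* if its *settling time* $T=\sup\{j\ge1:Y_j>c\psi(j)\}$, with $\sup\emptyset=0$, satisfies

$$\mathbb P[T\ge x]\le(2x)^{-q}\quad\text{for all real }x\ge1.$$

For node streams we use the same definition with $D_j^s$ in place of $Y_j$. The property is preserved when $c$ increases or $q$ decreases.

**Lemma 1 (From nodes to actions).** *Let $q\ge2$. If every successor stream of $(s,a)$ is $(c,\,q+\log_2(2S))$-concentrated, then the action stream is $(Sc+2L\sqrt q,\,q)$-concentrated.*

*Proof.* By (4), the probability that $D_j>Sc\psi(j)$ for some $j\ge x$ is at most $S(2x)^{-q-\log_2(2S)}\le\frac12(2x)^{-q}$. By Lemma 9,

$$\sum_{j\ge x}\mathbb P\big[|Z_j|>2L\sqrt q\,\psi(j)\big]\le\sum_{j\ge x}2(ej)^{-2q}\le2(ex)^{-q}\sum_{j\ge1}(ej)^{-2}\le\tfrac12(2x)^{-q}.\qquad\square$$

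**Lemma 2 (Almost sure accuracy).** *If an action stream has $\mathbb ED_j=O(\ell(j)^2)$, then $Y_j=o(\psi(j))$ almost surely.*

*Proof.* The series $\sum_i2^{-i/2}D_{2^i}$ has finite mean. Since $D_j$ is nondecreasing, it follows that $D_j=o(\sqrt j)$ almost surely. Lemma 9 gives

$$\mathbb P\Big[\max_{j\le2^i}|Z_j|>2^{i/2}i^{1/4}\Big]\le2e^{-\sqrt i/(2L^2)},$$

which is summable. By Borel–Cantelli, $Z_j=O(\sqrt j\,\ell(j)^{1/4})$ almost surely. $\square$

## C Success Event

Throughout Appendices C, D and E.1 we fix a node $s$ and write $V=V(s)$, $Q_a=Q(s,a)$ and $\Delta_a=\Delta(s,a)$. We take $s$ to be a max node; at a min node, negate all returns and values.

**Standing hypothesis.** Every action stream at $s$ is $(c,q)$-concentrated with $c\ge L$ and $q\ge64$, and one of the following cases holds.

- **Case U.** The bonus satisfies Assumption 1, and every action stream at $s$ has $Y_j=o(\psi(j))$ almost surely.
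- **Case T.** The bonus at $s$ is $2c\sqrt{\ell(j)/j}$. Then (3) holds with $f\equiv1$ and $\beta_1=\beta_2=2c$.

Put $\bar c=c+\beta_2$.

**Lives.** For each action $a$ and each $k\ge0$, take an independent copy of the action stream, called the *life* $(a,k)$, with settling time $T_{a,k}$. Action $a$ initially reads its returns from life $(a,0)$. If it is erased at checkpoint $t_k$, it switches to life $(a,k)$. Since erasure resets the whole subtree, this construction has the law of the node stream.

Let $U_{a,k}$ be the event that life $(a,k)$ is put into use. This event is determined by the lives with smaller window index, so it is independent of life $(a,k)$. A life in use in window $k$ is a *survivor* if it started in an earlier window.

Consider a life with count $j$ and settling time $T$, at a moment when $N(s)=N\ge2$. If $j>T$, then (3) and (5) give

$$Q_a-c\sqrt{\frac{\ell(j)}j}\le\text{index}\le Q_a+\bar c\sqrt{\frac{\max\{f(N),\ell(j)\}}j}\le Q_a+\bar c\sqrt{\frac{\ell(N)}j}.\tag{6}$$

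For $k\ge1$, call life $(a,k)$ *accurate* if

$$Y_j\le\tfrac12\beta_1\sqrt{j\max\{f(t_k),\ell(j)\}}\quad\text{for all }j\ge1.$$

**Lemma 3 (Burn-in).** *There is a number $\tau\ge\tau_0=(128A/\gamma)^4$, with $\tau=\tau_0$ in Case T, such that the following hold whenever $t_k\ge\tau$:*

*(a) $\gamma t_k/(2A)\ge64\,t_k^{3/4}$;*

*(b) $\varepsilon_k:=\bar c\sqrt{2A\ell(2t_k)/(\gamma t_k)}<\frac12\beta_1(2t_k)^{-1/4}$;*

*(c) each life $(a,k)$ is accurate with probability at least $1-2^{-q}$;*

*(d) in Case U, $\bar c\sqrt{\ell(2t_k)}\,t_k^{-1/8}<\Delta/2$.*

*Proof.* Part (a) restates $t_k\ge\tau_0$.

In Case T, part (a) and the inequality $\ell(y)\le4y^{1/4}$ give

$$\varepsilon_k^2\le\frac{36c^2(2t_k)^{1/4}}{64\,t_k^{3/4}}<c^2(2t_k)^{-1/2},$$

which is (b). In this case a life is accurate exactly when its settling time is zero, which gives (c).

In Case U, parts (b) and (d) hold for all large $k$. Almost surely, $Y_j\le\frac12\beta_1\psi(j)$ for all but finitely many $j$. The remaining inequalities in the definition of accuracy hold once $f(t_k)$ is large enough. Since $f$ is unbounded, the probability of accuracy tends to one. $\square$

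Let $k_0$ be the first $k$ with $t_k\ge\tau$, and fix an optimal action $a^\star$. Define

$$\kappa=\min\big\{k\ge k_0:\ T_{a,i}<t_{\max\{i,k\}}^{1/4}\text{ for all }a\text{ and }i\big\},$$

$$\sigma=\min\big\{k\ge\kappa:\ \text{life }(a^\star,k)\text{ is accurate}\big\}.$$

In every window $k\ge\kappa$, all lives in use have settling time below $t_k^{1/4}$. We never use $\kappa$ or $\sigma$ as stopping times.

**Lemma 4 (Success event).** *We have $\mathbb P[t_\sigma>x]\le2x^{-q/16}$ for all $x\ge\tau^2$. Moreover, $\mathbb Et_\sigma\le2\tau^2$ and $\mathbb E[\kappa-k_0]\le1$.*

*Proof.* For $k\ge k_0$, a union bound gives

$$\mathbb P[\kappa>k]\le A\Big((k+1)t_k^{-q/4}+\sum_{t>t_k}t^{-q/4}\Big)\le3At_k^{1-q/4}\le t_k^{-q/8}.$$

Summing over $k\ge k_0$ yields $\mathbb E[\kappa-k_0]\le1$.

Given $x\ge\tau^2$, let $k$ be the first index with $t_k\ge\sqrt x$. Consecutive checkpoints differ by a factor of at most two, so at least $\lfloor\frac12\log_2x\rfloor\ge\frac14\log_2x$ indices $i\ge k$ satisfy $t_i\le x$. If $t_\sigma>x$, then either $\kappa>k$ or none of the corresponding lives $(a^\star,i)$ is accurate. By independence and Lemma 3(c), this has probability at most $x^{-q/16}+x^{-q/4}$. Integrating the tail gives the bound on $\mathbb Et_\sigma$. $\square$

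## D Survival of Optimal Actions

A life of an optimal action is *optimistic* in a window if its index is at least $V+\frac12\beta_1j^{-1/2}$ at every visit of the window, where $j$ is its current count. For $j=0$ both sides are infinite. By (3) and (5), an accurate life $(a,k)$ with $a$ optimal and $k\ge k_0$ is optimistic in every window in which it is in use.

**Lemma 5 (Threshold test).** *The following hold in every window $k\ge\kappa$:*

*(i) every survivor has count at least $t_k^{1/4}$, which exceeds its settling time;*

*(ii) at some visit, all indices are at most $V+\varepsilon_k$;*

*(iii) a life that is optimistic in the window is not erased at its end.*

*Proof.* (i) Window $k-1$ has at least $\gamma t_k/2$ visits. Hence $J\ge\gamma t_k/(2A)\ge\sqrt{t_k}$ at checkpoint $t_k$, and survivors have count at least $\sqrt J$.

(ii) Some action is selected at least $\gamma t_k/A$ times in window $k$. Just before its last selection in the window, its count is at least $\gamma t_k/(2A)$, which exceeds its settling time. By (6), its index is then at most $V+\varepsilon_k$, and it is the largest index.

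(iii) At the visit in (ii), an optimistic life has a count $j$ with $\frac12\beta_1j^{-1/2}\le\varepsilon_k$. Lemma 3(b) gives $j>\sqrt{2t_k}$, while $J\le2t_k$ at the next checkpoint. $\square$

Call a window *safe* if some optimal action has index at least $V-\Delta/2$ throughout it. Suppose that a suboptimal action $a$ is selected in a safe window $k\ge\kappa$, with a count $j$ above its settling time. Its index is then at least $Q_a+\Delta_a/2$, so (6) gives

$$\Delta_a\le2\bar c\sqrt{\max\{f(N),\ell(j)\}/j}.\tag{7}$$

**Lemma 6 (Safety persists).** *Every window $k\ge\sigma$ is safe.*

*Proof.* We show by induction that in each window $k\ge\sigma$, some optimal action uses either a survivor or a new accurate life. For $k=\sigma$ this is true of $a^\star$.

In Case T, a survivor of an optimal action is optimistic, because by Lemma 5(i) its error is at most half its bonus. Either kind of life therefore makes the window safe. By Lemma 5(iii), that life is a survivor in the next window.

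In Case U, a survivor of an optimal action has index at least $V-\Delta/2$, by Lemma 5(i), (6) and Lemma 3(d). So the window is again safe. By (7) and Lemma 3(d), a suboptimal action is selected only while its count is below $t_k^{1/4}$. Suboptimal actions thus receive at most $A(t_k^{1/4}+1)\le\gamma t_k/2$ visits in the window. Some optimal action receives at least $\gamma t_k/(2A)\ge\sqrt{2t_k}$ visits, and it is not erased. $\square$

**Lemma 7 (Few lives).** *Every optimal action $a$ satisfies $\sum_k\mathbb P[U_{a,k}]\le2\tau$.*

*Proof.* By Lemma 5(iii), an accurate life of $a$ that starts in a window $k\ge\kappa$ is never erased. Hence at most $\kappa-k_0+1$ accurate lives with $k\ge k_0$ are ever used. Since $U_{a,k}$ is independent of life $(a,k)$, Lemmas 3(c) and 4 give

$$\tfrac12\sum_{k\ge k_0}\mathbb P[U_{a,k}]\le\sum_{k\ge k_0}\mathbb P\big[U_{a,k}\text{ and }(a,k)\text{ is accurate}\big]\le2.$$

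The full sum is therefore at most $k_0+4\le\tau+5\le2\tau$. $\square$

## E Regret Analysis

### E.1 One Level of the Tree

**Lemma 8 (From actions to nodes).** *Assume the standing hypothesis, and let $\Gamma=\bar c^{\,2}\ell(\bar c/\Delta)/\Delta$.*

*(i) For all $n\ge1$, we have $D_n^s\le Lt_\sigma+40(A/\gamma)\bar c\,\psi(n)$. The node stream is $(c',q/32)$-concentrated, where $c'=2L\tau^2+40(A/\gamma)\bar c$.*

*(ii) For all $n\ge1$, with $s'$ ranging over the successors of $(s,a)$,*

$$\mathbb ED_n^s\le2L\tau^2+76\frac A\gamma\,\Gamma f(n)\ell(n)+2\tau\sum_{a\text{ optimal}}\ \sum_{s'}\mathbb ED_n^{s'}.$$

*Proof of (i).* The first $t_\sigma$ visits contribute at most $Lt_\sigma$. Fix a window $k\ge\sigma$ and an action $a$ that is selected $u$ times in it. Let $T<t_k^{1/4}$ be the settling time of its life.

The gaps incurred below $s$ during these selections sum to at most $D_j$, where $j\le t_{k+1}$ is the count of the life at the end of the window. This is at most $\max\{LT,\,c\psi(t_{k+1})\}=c\psi(t_{k+1})$.

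The gaps incurred at $s$ sum to $u\Delta_a$. If $u-1\le T$, this is at most $2c\psi(t_{k+1})$. Otherwise, (7) at the last selection gives $\Delta_a\le2\bar c\sqrt{\ell(t_{k+1})/(u-1)}$. Since $u\le2(u-1)$, we get $u\Delta_a\le4\bar c\,\psi(t_{k+1})$.

Window $k$ therefore contributes at most $5A\bar c\,\psi(t_{k+1})$. For $t_k<n$ we have $\psi(t_{k+1})\le2\sqrt{t_k\ell(n)}$, and

$$\sum_{k:\,t_k<n}\sqrt{t_k}\le\frac{\sqrt n}{1-(1+\gamma)^{-1/2}}\le\frac{4\sqrt n}\gamma.$$

This proves the first claim. If $D_n^s>c'\psi(n)$ for some $n\ge x$, then $t_\sigma>2\tau^2\sqrt x$. By Lemma 4, this has probability at most $2(2\tau^2\sqrt x)^{-q/16}\le(2x)^{-q/32}$.

*Proof of (ii).* Consider a life of a suboptimal action $a$, with settling time $T$, that is selected at some visit in $(t_\sigma,n]$. Let $j$ be its count just before the last such selection. If $j\le T$, these selections contribute at most $L(T+1)$.

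Otherwise put $m=\max\{f(n),\ell(j)\}$. By (7), $j\le4\bar c^{\,2}m/\Delta_a^2$. The contribution is then at most

$$L+j\Delta_a+c\psi(j)\le L+6\bar c^{\,2}m/\Delta.$$

If $m=\ell(j)$, the inequality $\ell(j)\le2\sqrt j$ gives $\sqrt j\le8\bar c^{\,2}/\Delta^2$, and hence $m\le6\ell(\bar c/\Delta)$. In either case, $m\le6f(n)\ell(\bar c/\Delta)$.

A life $(a,k)$ of an optimal action is selected at most $n$ times and incurs no gap at $s$. Writing $D_n^{a,k}$ for its cumulative gaps, we obtain

$$D_n^s\le Lt_\sigma+\sum_{a\text{ suboptimal}}\ \sum_{k:\,t_k<n}\big[L(T_{a,k}+1)+36\Gamma f(n)\big]+\sum_{a\text{ optimal}}\ \sum_k\mathbf 1_{U_{a,k}}D_n^{a,k}.\tag{8}$$

We now take expectations. The first term is bounded by Lemma 4. For the second, $\mathbb ET_{a,k}\le1$ and $L\le\Gamma$, and at most $2\ell(n)/\gamma$ indices have $t_k<n$. For the third, use the independence of $U_{a,k}$ and life $(a,k)$, followed by Lemma 7 and (4). $\square$

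**From concentration to failure probability.** Suppose that $t_k\le n<t_{k+1}$ with $k\ge2$. The most visited root action at checkpoint $t_k$ is not erased there, and its count is at least $\gamma t_{k-1}/A\ge\gamma n/(4A)$. So if $\hat a_n$ is suboptimal, then $\mathcal R_n\ge\Delta\gamma n/(4A)$. The function $n/\ell(n)$ is nondecreasing. Hence, if the root stream is $(c',p)$-concentrated,

$$\mathcal P_n\le(2n)^{-p}\quad\text{whenever }n\ge2\text{ and }\frac n{\ell(n)}>\Big(\frac{4Ac'}{\gamma\Delta}\Big)^2.\tag{9}$$

### E.2 Proof of Theorem 1

We prove two statements for every node $s$, by induction from the terminal nodes:

- for every $q$, the node stream is $(c,q)$-concentrated for some $c$;
- $\mathbb ED_n^s=O(f(n)\ell(n))$.

Both are trivial at terminal nodes. Suppose that they hold for all successors of $s$, and fix $q\ge64$. By Lemma 1, the action streams at $s$ are $(c,q)$-concentrated for some $c\ge L$. By (4) and Lemma 2, they satisfy $Y_j=o(\psi(j))$ almost surely. Thus Case U applies. Since $q$ was arbitrary, Lemma 8 gives both statements for $s$.

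The theorem now follows from (2) and (9) at the root. $\square$

### E.3 Proof of Theorem 2

Set $\Lambda=0$ at terminal nodes and define

$$\Lambda_a=\sum_{s'}\Lambda(s'),\qquad\Lambda(s)=\frac{\beta^2}{2\ln(1+\gamma)}\sum_{a\text{ suboptimal}}\frac1{\Delta_a}+\sum_{a\text{ optimal}}\Lambda_a,$$

where $s'$ ranges over the successors of $(s,a)$ that have positive probability. Then $\Lambda(s_1)$ is the claimed limit. We show by induction that $D_n^s/\ln^2n\to\Lambda(s)$ almost surely and in $L^1$. By Appendix E.2, Case U applies at every node.

**Action streams.** By the strong law, each successor receives $\Theta(j)$ of the first $j$ calls. The induction hypothesis gives $D_j/\ln^2j\to\Lambda_a$ almost surely. By (4), the ratio is dominated by a sequence that converges in $L^1$. It is therefore uniformly integrable and also converges in $L^1$.

**Optimal actions.** The statements in this paragraph and the next hold almost surely. By Lemma 7, an optimal action $a$ uses finitely many lives, and the erased ones contribute a finite amount. The count $j$ of its last life tends to infinity by Lemma 5(i). Since $Y_j=o(\psi(j))$, its index is eventually at least $V+\frac12\beta\sqrt{\ln N/j}$. At the visit in Lemma 5(ii), this forces

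$$j\ge\frac{\beta^2\ln t_k}{4\varepsilon_k^2}=\Omega(t_k).$$

Its count after $n$ visits is therefore $\Theta(n)$, and the action contributes $(\Lambda_a+o(1))\ln^2n$. In particular, the largest index is eventually always at least $V$.

**Suboptimal actions.** We have $\ln t_k\sim k\ln(1+\gamma)$. Also $T_{a,k}=o(k)$, because these variables are identically distributed with finite mean. In a late window $k$, a life of $a$ whose count $j$ exceeds its settling time is selected only if

$$\Delta_a\le c\sqrt{\ell(j)/j}+\beta\sqrt{\ln(2t_k)/j}.$$

This implies $j\le(1+o(1))\beta^2\ln t_k/\Delta_a^2$. The count of $a$ is thus $O(k)$, so by Lemma 5(i) the action is erased at every late checkpoint.

For the reverse bound, consider the visit in Lemma 5(ii). Since $\hat Q(s,a)\ge V-R$, the count at that visit satisfies $j\ge\beta^2\ln t_k/(R+\varepsilon_k)^2$. This is $\Omega(k)$ and eventually exceeds $T_{a,k}$. Hence $\hat Q(s,a)=Q_a+o(1)$ at that visit, and $\beta\sqrt{\ln t_k/j}\le\Delta_a+o(1)$.

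Action $a$ is therefore selected $(1+o(1))\beta^2\ln t_k/\Delta_a^2$ times in window $k$. The gaps below $s$ in these selections total at most $c\psi(O(k))=o(k)$. Summing over the $(1+o(1))\ln n/\ln(1+\gamma)$ windows, the action contributes

$$(1+o(1))\,\frac{\beta^2\ln^2n}{2\Delta_a\ln(1+\gamma)}.$$

This proves almost sure convergence.

**Convergence in mean.** Divide (8) by $\ln^2n$. In $L^1$, the first term tends to zero and the second tends to a constant. The third also converges in $L^1$, because independence and Lemma 7 give

$$\mathbb E\Big|\sum_k\mathbf 1_{U_{a,k}}\Big(\frac{D_n^{a,k}}{\ln^2n}-\Lambda_a\Big)\Big|\le2\tau\,\mathbb E\Big|\frac{D_n^{a,0}}{\ln^2n}-\Lambda_a\Big|\to0.$$

Hence $D_n^s/\ln^2n$ is uniformly integrable, which completes the induction. $\square$

### E.4 Proof of Theorem 3

Here $L=H^2$. We first show that every action stream at depth $h$ is $(c_h,q_h)$-concentrated. For $h=H$, this is Lemma 1 with $c=0$.

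Suppose that it holds at depth $h+1$. Then Case T applies at that depth, with $\tau=\tau_0$ and $\bar c=3c_{h+1}$. By Lemma 8(i), the node streams at depth $h+1$ are $(c',2q_h)$-concentrated, where $c'=2L\tau_0^2+120(A/\gamma)c_{h+1}$. We have $2q_h\ge q_h+\log_2(2S)$ and

$$Sc'+2L\sqrt{q_h}\le\big(2S\tau_0^2+120SA/\gamma+1\big)c_{h+1}\le3S\tau_0^2\,c_{h+1}=c_h.$$

Lemma 1 completes the induction step.

Case T therefore applies at every node, with $\bar c\le3c_1\le\sqrt p\,(SA/\gamma)^{O(H)}$. Let $M_h$ be the largest value of $\mathbb ED_n^s$ at depth $h$. Lemma 8(ii) with $f\equiv1$ gives

$$M_h\le2L\tau_0^2+\frac{76A(3c_1)^2\,\ell(3c_1/\Delta)}{\gamma\Delta}\,\ell(n)+2\tau_0SA\,M_{h+1},\qquad M_{H+1}=0.$$

We unroll this recursion and use $\Delta\le H$ and $\ell(3c_1/\Delta)\le3c_1\ell(H/\Delta)$. This yields the first regret bound.

At the root, Lemmas 8(i) and 4 give $\mathbb E\mathcal R_n\le2L\tau_0^2+120(A/\gamma)c_1\psi(n)$, which is the second regret bound. Finally, the root stream is $(3\tau_0^2c_1,\,p)$-concentrated, so (9) gives the bound on $\mathcal P_n$. $\square$

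## F Preparation Lemmas

**Lemma 9 (Maximal Azuma–Hoeffding inequality).** *If $Z$ is a martingale with $Z_0=0$ and increments bounded by $L$ in absolute value, then for all $x>0$,*

$$\mathbb P\Big[\max_{i\le j}|Z_i|>x\Big]\le2\exp\Big(-\frac{x^2}{2jL^2}\Big).$$

**Proof of Proposition 1.** Take a max node whose two actions always pay $1$ and $0$. The regret equals the number $N_n$ of selections of the second action. Suppose that $\mathbb EN_n\le C\ln n$ for some constant $C$ and infinitely many $n$. For these $n$, Markov's inequality gives $N_n\le2C\ln n$ with probability at least $1/2$.

Now let the second action pay $2/\epsilon$ with probability $\epsilon$ and $0$ otherwise, so that the first action has gap $1$. For small enough $\epsilon$, the first $\lfloor2C\ln n\rfloor$ payments of the second action are all zero with probability at least $(1-\epsilon)^{2C\ln n}\ge n^{-1/2}$. Run the planner on both trees with the same internal randomness. The two events above are independent, and when both occur the two runs coincide up to time $n$. The regret on the second tree is therefore at least $\frac12n^{-1/2}(n-2C\ln n)$ for infinitely many $n$, which contradicts the hypothesis. $\square$
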